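# Long-tailedness criteria for cumulative processes sampled at independent random times, with an application to a finite-buffer queue

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{B(t)\}$ be a nondegenerate cumulative process with positive drift and let $T$ be an independent random time. We ask for which $T$ the value $B(T)$ is long-tailed, assuming no regularity of the distribution of $T$. If the maximal rise of $B$ within each cycle has an exponential moment, then $B(T)$ is long-tailed if and only if $\mathsf P(T>x)=e^{-o(x)}$. We also characterize the $T$ for which $B(T)$ is $p$th-order long-tailed, and those for which it lies in the Gumbel domain of attraction with a prescribed, suitably regular auxiliary function. These characterizations need a stretched exponential moment of the rise, and a condition on the cycles that covers finite variance and stable domains of attraction with index above one. For finite variance and $1<p\le2$, the criterion of order $p$ is
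$$\log\frac{\mathsf P(T>x)}{\mathsf P(T>x+x^{1/p})}=o(x^{2/p-1}).$$
For $p=2$ this is square-root insensitivity. For $p<2$ it does not even require $T$ to be long-tailed. We apply the results to the loss probability of a finite-buffer queue with on/off Markovian arrivals and light-tailed batches.

**Keywords:** cumulative process; sampling; long-tailed; Tauberian theorem; ratio limit theorem; queue

**Mathematics Subject Classification:** 60G50 · 60F10 · 60K25

## 1 Introduction

Many asymptotic formulas for queues require the input during a random period to be long-tailed or subexponential. This is usually verified by assuming a stronger property of the length of the period. The purpose of this paper is to find out how much is really needed.

Let $\{B(t);t\ge0\}$ be a real-valued cumulative process with càdlàg paths and finite regenerative points $0\le\tau_0<\tau_1<\cdots$. Thus its cycles are i.i.d. and independent of the initial segment on $[0,\tau_0]$. For $n\ge1$, put
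$$\Delta\tau_n=\tau_n-\tau_{n-1},\qquad \Delta B_n=B(\tau_n)-B(\tau_{n-1}),\qquad \Delta B_n^*=\sup_{\tau_{n-1}\le t\le\tau_n}B(t)-B(\tau_{n-1}).$$
Also put $\Delta B_0^*=\sup_{t\le\tau_0}B(t)^+$ and $M(t)=\sup_{u\le t}B(u)$. We always assume
$$\mathsf E|\Delta B_1|+\mathsf E\Delta\tau_1<\infty,\qquad b:=\frac{\mathsf E\Delta B_1}{\mathsf E\Delta\tau_1}>0,\qquad \mathsf P(\Delta B_1\ne b\Delta\tau_1)>0. \tag{1.1}$$
The sampling time $T\ge0$ is finite and **independent** of $\{B(t)\}$. We write $\overline F(x)=\mathsf P(T>x)$ and $Q=-\log\overline F$.

**Definition 1.1** (Masuyama [13]). A random variable $Z$ is $p$th-order long-tailed ($Z\in\mathcal L^p$, $p\ge1$) if $(Z^+)^{1/p}$ is long-tailed. We write $\mathcal L=\mathcal L^1$.

By [13, Lemmas A.2 and A.3], $Z\in\mathcal L^{1/\theta}$ if and only if $\mathsf P(Z>x+ux^{1-\theta})\sim\mathsf P(Z>x)$ for one, and then every, $u\neq0$.

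We now review related work. The closest result extends a theorem of Jelenković, Momčilović and Zwart [11].

**Proposition 1.1** ([13, Theorem 3.3]). *Let $0<\theta\le1/2$. Suppose that $\Delta\tau_1$ and $\Delta B_1$ have finite variances and that $\mathsf E\exp\{\eta(\Delta B_n^*)^\theta\}<\infty$ ($n=0,1$) for some $\eta>0$. If $T\in\mathcal L^{1/\theta}$, then*
$$\mathsf P(B(T)>bx)\sim\mathsf P(M(T)>bx)\sim\mathsf P(T>x). \tag{1.2}$$

Under these conditions, sampling therefore preserves $\mathcal L^p$ for $p\ge2$. For $p=1$ the following is known.

**Proposition 1.2** (Zwart, Borst and Dębicki [19, Lemma 3.1]). *If $B$ is a Brownian motion with positive drift and $T\in\mathcal L$, then $B(T),M(T)\in\mathcal L$ and their tails are equivalent.*

Outside $\mathcal L^2$, Asmussen, Klüppelberg and Sigman [2] and Foss and Korshunov [9] find the tail of $B(T)$ for Poisson and renewal processes when $Q$ is smooth. Perline [14], Robert and Segers [15] and Valiquette et al. [18] treat Poisson mixtures or random sums when $T$ lies in a maximum domain of attraction. These results pass from regularity of $T$ to regularity of $B(T)$. In the reverse direction, Faÿ et al. [7] recover regular variation of the number of terms from that of a random sum. To our knowledge, the set of all $T$ with $B(T)\in\mathcal L^p$ has not been determined before.

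A heuristic suggests the answer. Suppose that $b=1$, the variance is finite, and the hazard rate of $T$ near $x$ is of order $1/h$. Shortening $T$ by $y$ gains a factor $e^{y/h}$, while making $B$ run ahead by $y$ costs $e^{-cy^2/x}$. These balance when $y\asymp x/h$. Hence, for $h\le\sqrt x$, the tail of $B(T)$ on the short scale $h$ should reflect the tail of $T$ on the long scale $x/h$.

Our contributions are as follows. Each needs a moment condition on $\Delta B_n^*$, and none needs a finite variance.

- Theorem 3.1 shows that $B(T)\in\mathcal L$ if and only if $Q(x)=o(x)$.
- Theorem 3.2 turns the heuristic into an equivalence, under Assumption 2.1 on the cycles. It covers every class $\mathcal L^p$ with $p>1$, and the Gumbel domain for the auxiliary functions of Definition 2.1.
- Theorem 3.3 gives a sufficient condition for $B(T)$ to be subexponential that does not require $T\in\mathcal L$.

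The main tool is a ratio limit theorem for passage probabilities (Lemma A.6). We obtain it from the entropy argument that Csiszár [5] used for conditional limit theorems. The idea that ratio limits follow from the absence of exponential decay goes back to Chung and Erdős [4].

Section 2 gives definitions, Section 3 states the results, and Section 4 treats the queue. Appendix A states the technical lemmas, which are proved in Appendix B. Appendix C proves the theorems.

## 2 Basic Definitions

The letters $C$ and $c$ denote positive constants that may change from line to line. Limits are taken as $x\to\infty$ unless stated otherwise. Except in Section 4, we replace $B$ by $B/b$ and so assume $b=1$.

### 2.1 Subexponential and related distributions

We write $Z\in\mathcal S$ if $Z^+$ is subexponential. With $T_1,T_2$ independent copies of $T$, consider the condition
$$\lim_{n\to\infty}\limsup_{x\to\infty}\frac{\mathsf P(T_1+T_2>x,\ \min(T_1,T_2)>n)}{\mathsf P(T>x)}=0. \tag{2.1}$$
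This is the single-big-jump property studied by Beck, Blath and Scheutzow [3]. Both (2.1) and $Q(x)=o(x)$ hold if $T\in\mathcal S$. They also hold if $T$ has a dominatedly varying tail, that is, $\overline F(x/2)=O(\overline F(x))$.

### 2.2 Scales and windows

Let $\xi=\Delta\tau_1-\Delta B_1$, which has mean zero and is not a.s. zero. Define
$$v_2(u)=\mathsf E[\xi^2;|\xi|\le u],\qquad v(u)=\mathsf E\big[|\xi|\min(|\xi|/u,1)\big]=\int_u^\infty\frac{v_2(s)}{s^2}\,ds.$$
Then $v$ decreases to zero and $uv(u)$ is nondecreasing. In particular, $v(u)\ge c/u$ for $u\ge1$.

**Assumption 2.1.** $uv(u)=O(v_2(u))$ as $u\to\infty$.

This is a variant of Feller's stochastic compactness condition [8]. By Karamata's theorem, it holds if $\xi$ has finite variance or is attracted to a stable law with index in $(1,2]$. It gives $-v'(u)\ge\delta v(u)/u$ for some $\delta>0$ and almost all large $u$. Hence
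$$v(Au)\le A^{-\delta}v(u)\qquad(A\ge1,\ u\text{ large}). \tag{2.2}$$

**Definition 2.1.** A *scale* is a positive, nondecreasing, unbounded function $h$ on $(0,\infty)$ such that $h(x)/x^{1-\alpha}$ is nonincreasing for some $\alpha\in(0,1)$. Its *window* is
$$w(x)=h(x)+x\,v(h(x)).$$
We also put $L(x)=w(x)/h(x)$, $g(x)=x/h(x)$ and $g(0)=0$.

When $h$, $w$ or $L$ appears without an argument, the argument is $x$. The following facts are immediate.

- The function $g$ is nondecreasing and subadditive, and $g(x)\ge cx^\alpha$ for $x\ge1$.
- The function $w$ is nondecreasing, and $w(x)/x$ decreases to zero. Thus $1\le L=o(g(x))$.
- If $z\sim x$, then $h(z)\sim h(x)$ and $w(z)\sim w(x)$.

If $\mathsf E\xi^2<\infty$, then $w\asymp h+x/h$.

## 3 Main Results

### 3.1 Long-tailedness

**Theorem 3.1.** *Suppose that $\mathsf Ee^{\eta\Delta B_n^*}<\infty$ ($n=0,1$) for some $\eta>0$. Then*
$$B(T)\in\mathcal L\iff M(T)\in\mathcal L\iff Q(x)=o(x).$$
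*In that case $\mathsf P(B(T)>x)\sim\mathsf P(M(T)>x)$, and up to equivalence this tail does not depend on the initial segment of $B$.*

*Proof.* See Appendix C.1. ∎

This extends Proposition 1.2 to cumulative processes and replaces $T\in\mathcal L$ by a necessary and sufficient condition. The last condition in (1.1) cannot be dropped, as $B(t)=t$ shows. Nor can the exponential moment simply be omitted, as a random walk with long-tailed steps and $T=1$ shows.

### 3.2 Higher-order long-tailedness and the Gumbel domain

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. Let $h$ be a scale and let $\gamma\ge0$. Suppose that*
$$\mathsf E\exp\{\eta g(\Delta B_n^*)\}<\infty\qquad(n=0,1) \tag{3.1}$$
*for some $\eta>0$ if $\gamma=0$, and for every $\eta>0$ if $\gamma>0$. Then the following are equivalent:*

*(i) $\mathsf P(B(T)>x+uh(x))/\mathsf P(B(T)>x)\to e^{-\gamma u}$ for all $u\in\mathbb R$;*

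*(ii) the same holds with $M(T)$ in place of $B(T)$;*

*(iii) $T$ is unbounded and, for all $s\in\mathbb R$,*
$$Q(x+sw(x))-Q(x)=(\gamma s+o(1))\,\frac{w(x)}{h(x)}.$$

*If they hold, then $\mathsf P(B(T)>x)\sim\mathsf P(M(T)>x)$. If in addition $\gamma=0$ and $w=O(h)$, then (1.2) holds.*

*Proof.* See Appendix C.2. ∎

**Remark 3.1.** Condition (i) says that the hazard rate of $B(T)$, averaged over intervals of length of order $h$, is $(\gamma+o(1))/h$. Condition (iii) says the same of $T$, for intervals of length of order $w$. For $\gamma>0$, (i) means that $B(T)$ is in the Gumbel domain of attraction with auxiliary function $h/\gamma$ [6, Theorem 3.3.27]. An exponential moment of $\Delta B_n^*$ implies (3.1) for all scales and all $\eta$.

**Corollary 3.1.** *Let $0<\theta<1$, and suppose that $\mathsf E\exp\{\eta(\Delta B_n^*)^\theta\}<\infty$ ($n=0,1$) for some $\eta>0$. Suppose either that $\mathsf E\xi^2<\infty$, in which case put $r=2$, or that $\mathsf P(|\xi|>u)\asymp u^{-r}$ with $1<r<2$. Let $d=(1-r(1-\theta))^+$. Then*
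$$B(T)\in\mathcal L^{1/\theta}\iff Q(x+x^{1-\theta+d})-Q(x)=o(x^d).$$
*If $1/\theta\ge r/(r-1)$, this condition is $T\in\mathcal L^{1/\theta}$, and it implies (1.2).*

*Proof.* Assumption 2.1 holds with $v(u)\asymp u^{1-r}$. For $h=x^{1-\theta}$ we get $w\asymp x^{1-\theta+d}$. When $\gamma=0$, condition (iii) is unchanged if $w$ is replaced by a function of the same order. ∎

The corollary contains Proposition 1.1, supplies a converse, and allows infinite variance. If $d>0$, every $T$ with $Q(x)=o(x^d)$ qualifies, however irregular it is.

**Example 3.1.** Suppose that $\mathsf E\xi^2<\infty$ and that the $\Delta B_n^*$ have exponential moments. Fix $1/2<\theta<1$ and $0\le\rho<1$. Obtain $T$ from a variable with tail $\exp(-x^\theta)$ by rounding up to the grid $\{n^{1/(1-\rho)}\}$, whose spacing near $x$ is of order $x^\rho$. Take $h=x^{1-\theta}$ and $\gamma=\theta$, so that $w\asymp x^\theta$.

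If $\rho<\theta$, rounding changes the increment in (iii) by $o(w/h)$. If $\rho\ge\theta$, there are arbitrarily distant intervals of length $cw$ without mass. Hence (i) holds exactly when $\rho<\theta$. In contrast, $T$ ceases to be long-tailed as soon as $\rho\ge1-\theta$.

### 3.3 Subexponentiality

**Theorem 3.3.** *Under the moment condition of Theorem 3.1, suppose that $Q(x)=o(x)$ and that (2.1) holds. Then $B(T),M(T)\in\mathcal S$.*

*Proof.* See Appendix C.3. ∎

We claim only sufficiency here. The theorem applies, for example, to $\mathsf P(T=2^n)=2^{-n}$ ($n\ge1$), which is not long-tailed. If also $\mathsf E\xi^2<\infty$, the resulting $B(T)$ belongs to $\mathcal L^p$ exactly when $p<2$.

## 4 Application

We consider the discrete-time (ON/OFF-BMAP)/D/1/$K$ queue of [13, Section 4]. On-periods and off-periods alternate, with generic lengths $I$ and $I^{\rm off}$. One customer is served per slot, the capacity is $K$, and nobody arrives in an off-period.

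In slot $n=0,1,\dots$ of an on-period, $1+\zeta_n$ customers arrive. Here the integers $\zeta_n\ge0$ are the increments of a Markov additive process with a finite irreducible background chain $\{J_n\}$. Put
$$B(t)=\sum_{n=0}^{\lfloor t\rfloor}\zeta_n,\qquad A=B(I-1).$$
The visits of $\{J_n\}$ to a fixed state are regenerative points. We write $P_{\rm loss}^{(K)}$ for the long-run fraction of lost customers, and $Z_{\rm e}$ for a variable with density $\mathsf P(Z>x)/\mathsf EZ$ on $[0,\infty)$.

**Proposition 4.1** ([10, Theorem 5], as stated in [13, Proposition 4.1]). *If $0<\mathsf EA<\mathsf EI^{\rm off}$ and $A_{\rm e}\in\mathcal S$, then $P_{\rm loss}^{(K)}\sim\mathsf E(A-K)^+/(\mathsf EA+\mathsf EI)$ as $K\to\infty$.*

**Theorem 4.1.** *Suppose that $\{(\zeta_n,J_n)\}$ is stationary and independent of $I$, that $\zeta_0$ has an exponential moment, that (1.1) holds, and that $b\,\mathsf EI<\mathsf EI^{\rm off}<\infty$. Suppose that $T=I_{\rm e}$ satisfies (2.1) and $Q(x)=o(x)$, for instance that $I_{\rm e}\in\mathcal S$. Then*
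$$P_{\rm loss}^{(K)}\sim\frac b{1+b}\,\mathsf P(B(I_{\rm e})>K). \tag{4.1}$$
*Moreover, for $1/2\le\theta<1$,*
$$P_{\rm loss}^{(K+\lfloor K^{1-\theta}\rfloor)}\sim P_{\rm loss}^{(K)}\iff Q(x+x^\theta)-Q(x)=o(x^{2\theta-1}).$$

*Proof.* The cycle lengths and the $\Delta B_n^*$ have exponential moments. By Theorems 3.1 and 3.3, $G(x)=\mathsf P(B(T)>x)$ is a subexponential tail.

Put $B(-1)=0$. By stationarity, $B(n-1)$ has the law of $B(n)-\zeta_0$. Since $\mathsf P(\lfloor T\rfloor=n)=\mathsf P(I>n)/\mathsf EI$, we obtain
$$\begin{aligned}\mathsf E(A-K)^+&=\sum_{n\ge0}\mathsf P(I>n)\,\mathsf E\big[(B(n)-K)^+-(B(n-1)-K)^+\big]\\&=\mathsf EI\sum_{j\ge1}\mathsf P(\zeta_0\ge j,\ B(T)\ge K+j).\end{aligned}$$
Conditioning on $\zeta_0\ge j$ changes only the initial segment. By Theorem 3.1, the $j$th term divided by $G(K)$ therefore tends to $\mathsf P(\zeta_0\ge j)$.

Also $\mathsf P(B(T)-\zeta_0>u\mid\zeta_0,J_0)\le G(u)/\min_i\mathsf P(J_0=i)$. As $G$ is long-tailed, the $j$th term is at most $CG(K)\,\mathsf E[e^{\varepsilon\zeta_0};\zeta_0\ge j]$. This is summable for small $\varepsilon$.

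Hence $\mathsf E(A-K)^+\sim b\,\mathsf EI\,G(K)$. In particular $A_{\rm e}\in\mathcal S$. Since $\mathsf EA=b\,\mathsf EI$, Proposition 4.1 gives (4.1). The last assertion follows from Corollary 3.1. ∎

Theorem 4.3 of [13] permits heavier batches, but requires both $I\in\mathcal L^2$ and $I_{\rm e}\in\mathcal S$. An analogue of (4.1) for an infinite-buffer fluid queue with Brownian noise and smooth Weibull-type on-periods is [19, Theorem 3.1].

## Appendix A. Technical Lemmas

Write $(D_n,X_n,Y_n)=(\Delta\tau_n,\Delta B_n,\Delta B_n^*)$ and $Y_0=\Delta B_0^*$. We omit the index for a generic cycle. Put $\mu=\mathsf ED=\mathsf EX$ and $W=|\xi|+Y$. Then $D\le W$, $|X|\le W$ and $\xi\ge-Y$.

Let $\sigma_n=D_1+\dots+D_n$, $S_n=X_1+\dots+X_n$ and $\nu(z)=\min\{n\ge0:S_n>z\}$. Define
$$\pi(t,z)=\mathsf P(\sigma_{\nu(z)}\le t)=\mathsf P(\sigma_n\le t\text{ and }S_n>z\text{ for some }n\ge0),$$
$$\pi_*(t,z)=\mathsf E\,\pi(t-\tau_0,z-B(\tau_0)),\qquad G_s(z)=\mathsf E\,\pi(T-s,z).$$
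Both $\pi$ and $\pi_*$ are nondecreasing in $t$ and nonincreasing in $z$. We use elementary renewal theory [1] freely.

Throughout, (3.1) holds for a fixed $\eta$, and $\beta_*=\eta/4$. In Lemmas A.1–A.4 we allow $h\equiv1$, so that $g(u)=u$, as well as a scale.

### A.1 Reduction to regenerative points

**Lemma A.1.** *There is a function $\varepsilon(a)\to0$ ($a\to\infty$) such that, for $t\ge0$, $z\in\mathbb R$ and $a>0$,*
$$\begin{aligned}(1-\varepsilon(a))\,\pi_*(t,z+a)&\le\mathsf P(B(t)>z)\le\mathsf P(M(t)>z)\\&\le\mathsf P(Y_0>z)+\pi_*(t,z-a)+C\,\mathsf E[(1+Y)\pi_*(t,z-Y);Y>a].\end{aligned}$$

**Remark A.1.** Let $H(t,z)$ be $\mathsf P(B(t)>z)$, $\mathsf P(M(t)>z)$, or $\pi(t-s_0,z)$ with $s_0\ge0$ fixed. The initial segment is finite. Hence for each $\varepsilon>0$ there is a constant $a$ such that, for all $t\ge0$ and large $z$,
$$(1-\varepsilon)\,\pi(t-a,z+a)\le H(t,z)\le\pi(t,z-a)+\varepsilon. \tag{A.1}$$

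**Lemma A.2.** *Suppose that $G_s(x+u)\sim G_0(x)$ for all fixed $s\ge0$ and $u\in\mathbb R$. Suppose also that $G_0(x-u)\le Ce^{\eta g(u)/2}G_0(x)$ for all $u\ge0$ and large $x$. Then*
$$\mathsf P(B(T)>x)\sim\mathsf P(M(T)>x)\sim G_0(x).$$

### A.2 An entropy inequality

**Lemma A.3** (cf. [5]). *Let $f$ be a symmetric function of $m$ i.i.d. variables, with $0\le f\le K$ and $\mathsf Ef>0$. Let $\mathcal F_j$ be generated by the first $j\le m$ of them. Then*
$$\mathsf E\left|\frac{\mathsf E[f\mid\mathcal F_j]}{\mathsf Ef}-1\right|\le\left(\frac{2\log(K/\mathsf Ef)}{\lfloor m/j\rfloor}\right)^{1/2}.$$

### A.3 Bounds on deviation probabilities

For large $x$, put $\bar X_n=\min(X_n,2x)$, and define $\bar S_n$ and $\bar\pi$ using these increments. For $\lambda\ge0$, let $\kappa=\kappa(\lambda)\ge0$ be the unique root of
$$\mathsf Ee^{\lambda\bar X-\kappa D}=1.$$
It depends on $x$. Stopping the martingale $e^{\lambda\bar S_n-\kappa\sigma_n}$ gives
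$$\bar\pi(t,z)\le e^{-\lambda z+\kappa t}\qquad(t,z\in\mathbb R). \tag{A.2}$$

**Lemma A.4.** *There is $\lambda_0>0$ such that the following hold for large $x$ and $0<\lambda\le\min(\beta_*/h,\lambda_0)$.*

*(i) $1-o(1/x)\le\kappa/\lambda\le1+Cv(1/\lambda)\le3/2$.*

*(ii) Both $\pi(t,z)$ and $\mathsf P(M(t)>z)$ are at most $Ce^{-\lambda z+\kappa t}$ for $t\ge0$ and $0\le z\le2x$.*

*(iii) $0\le\pi(t,z)-\bar\pi(t,z)\le Ce^{-cg(x)}$ for all $t$ and $z\le2x$.*

*(iv) $\mathsf P(\max_{n\le x/(2\mu)}S_n>3x/4)\le Ce^{-cg(x)}$.*

**Lemma A.5.** *The variables $(\sigma_{\nu(x)}-x)/w$ are tight as $x\to\infty$. Every sequence $x\to\infty$ on which $L$ is bounded has a subsequence along which $(\sigma_{\nu(z)}-z)/h$ converges in law whenever $z\sim x$. The limit $Z$ is infinitely divisible and does not depend on the choice of $z$.*

### A.4 A ratio limit theorem

**Lemma A.6.** *Suppose that Assumption 2.1 holds and $0\le\gamma<\beta_*$. Every sequence $x\to\infty$ on which $L\to\infty$ has a subsequence with the following property. There is a strictly convex $C^1$ function $\Lambda$ on $[0,\beta_*)$, with $\Lambda(0)=\Lambda'(0)=0$, such that (i)–(iii) below hold. Here*
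$$\Lambda^*(s)=\sup_{0\le\beta<\beta_*}\{\beta s-\Lambda(\beta)\},\qquad s_*=\Lambda'(\gamma),$$
*and a pair $(t,z)$ depending on $x$ is called central if $z\sim x$ and $(z-t)^+/w\to s_*$.*

*(i) For fixed $s$ and $z\sim x$, both $\pi(z-sw,z)$ and $\mathsf P(M(z-sw)>z)$ are at most $e^{-L(\Lambda^*(s)+o(1))}$.*

*(ii) If $(t,z)$ is central, then $\pi(t,z)\ge\bar\pi(t,z)\ge e^{-L(\Lambda^*(s_*)+o(1))}$.*

*(iii) If $(t,z)$ is central, then for all $s,u\in\mathbb R$,*
$$\frac{\pi(t-sh,z-uh)}{\pi(t,z)}\to e^{\gamma(u-s)}.$$

Note that $\Lambda^*$ is continuous, vanishes on $(-\infty,0]$, and satisfies $\Lambda^*(s_*)=\gamma s_*-\Lambda(\gamma)$.

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Let $Y_n'<\infty$ be the largest drop of $B$ below $B(\tau_{n-1})$ during cycle $n$. The probability that the cycle covering time $\tau_0+t$ has a drop exceeding $a$ is
$$\sum_n\mathsf P(t-D_{n+1}<\sigma_n\le t,\ Y'_{n+1}>a)\le C\,\mathsf E[1+D;Y'>a].$$
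Since $\inf_nS_n>-\infty$ a.s., it follows that
$$\varepsilon(a):=\sup_t\mathsf P(B(\tau_0+t)-B(\tau_0)<-a)\to0.$$
Restarting at the first $\tau_n$ with $B(\tau_n)>z+a$ gives the lower bound.

If $M(t)>z\ge Y_0$, then $B(\tau_n)+Y_{n+1}>z$ for some $n$ with $\tau_n\le t$. The case $B(\tau_n)>z-a$ contributes at most $\pi_*(t,z-a)$. Otherwise $Y_{n+1}>a$, and we condition on $Y_{n+1}=y$. The strong Markov property gives
$$\sum_n\mathsf P(\tau_n\le t,\ z-y<B(\tau_n)\le z)\le\pi_*(t,z-y)\sum_j\mathsf P(|S_j|\le y)\le C(1+y)\pi_*(t,z-y).$$
Integrating over $y>a$ proves the upper bound. ∎

### B.2 Proof of Lemma A.2

We have $\mathsf E\pi_*(T,x-u)=\mathsf E\,G_{\tau_0}(x-u-B(\tau_0))$ and $B(\tau_0)\le Y_0$. By subadditivity of $g$, this expectation is at most $Ce^{\eta g(u)/2}G_0(x)$ for $u\ge0$. By dominated convergence, it is equivalent to $G_0(x)$ for each fixed real $u$.

Taking $u=x+1$ in the hypothesis gives $G_0(x)\ge ce^{-\eta g(x)/2}$. Hence $\mathsf P(Y_0>x)=o(G_0(x))$. Now integrate Lemma A.1 over $T$, let $x\to\infty$, and then let $a\to\infty$. ∎

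### B.3 Proof of Lemma A.3

The law with density $f/\mathsf Ef$ has relative entropy at most $\log(K/\mathsf Ef)$. Relative entropy with respect to a product law is superadditive over disjoint blocks. By symmetry, $\lfloor m/j\rfloor$ disjoint blocks of size $j$ have the same marginal law. Pinsker's inequality for the first block gives the claim. ∎

### B.4 Proof of Lemma A.4

Since $h(2x)\le2h(x)$,
$$\lambda\min(u,2x)\le\eta g(u)/2\qquad(u\ge0). \tag{B.1}$$
Also $\mathsf E[Y^ke^{\eta g(Y)/2}]<\infty$ for every $k$. In particular, $\mathsf E[W\min(W/u,1)]\le Cv(u)$ for $u\ge1$.

For $0\le q\le2\lambda$, put $U=\lambda\bar X-qD$. Then $|U|\le3\lambda W$ and $U\le\lambda\min(Y,2x)$. The quantity $e^U-1-U$ is at most $\min(U^2,|U|)$ for $U\le0$, and at most $U^2e^U$ for $U>0$. Hence
$$\mathsf Ee^{U}\le1+(\lambda-q)\mu+C\lambda v(1/\lambda). \tag{B.2}$$
Choose $\lambda_0\le1$ so that $Cv(1/\lambda_0)\le\mu/4$. Taking $q=\lambda(1+Cv(1/\lambda)/\mu)$ gives the upper bound in (i). Jensen's inequality gives $\kappa\ge\lambda\mathsf E\bar X/\mu$, which is the lower bound.

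For (iv), use (B.2) with $q=0$ and Doob's inequality. The probability is at most $e^{-\lambda x/8}+Cx\,\mathsf P(Y>2x)$.

For $z\le2x$, truncation matters only if an increment up to $\nu(2x)$ exceeds $2x$. Thus
$$0\le\pi(t,z)-\bar\pi(t,z)\le\mathsf E\nu(2x)\,\mathsf P(Y>2x)\le Ce^{-\eta g(2x)/2},$$
which proves (iii). Together with (A.2) and (B.1), this gives
$$\pi(t,z-u)\le Ce^{\eta g(u)/2}e^{-\lambda z+\kappa t}\qquad(t,u\ge0,\ 0\le z\le2x).$$
For $u>2x$ the bound is trivial, because its right side is at least one. Averaging over the initial segment gives the same bound for $\pi_*$. Lemma A.1 now yields (ii). ∎

### B.5 Proof of Lemma A.5

Let $U_i$ be a function of cycle $i$, the same for each $i$, with $|U_i|\le2W_i$. Split $U_i$ according to whether $W_i\le h$, and apply Doob's $L^2$ inequality to the bounded part. This gives
$$\mathsf E\max_{j\le n}\Big|\sum_{i\le j}(U_i-\mathsf EU_i)\Big|\le C\big(\sqrt{nhv(h)}+nv(h)\big). \tag{B.3}$$
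Only the bound $\mathsf E[W\min(W/h,1)]\le Cv(h)$ was used.

Now
$$\sigma_{\nu(z)}-z=\sum_{i\le\nu(z)}\xi_i+(S_{\nu(z)}-z).$$
The overshoot is tight, and $\nu(z)/x\to1/\mu$ in probability. So (B.3) gives tightness on the scale $w$.

If $L$ is bounded, the right side of (B.3) with $n=\varepsilon x$ is $O(\sqrt\varepsilon\,h)$. We may therefore replace $\nu(z)$ by $\lfloor x/\mu\rfloor$, with an error $o(h)$ in probability. Subsequential limits of $h^{-1}\sum_{i\le x/\mu}\xi_i$ are infinitely divisible [12, Chapter 15]. ∎

### B.6 Proof of Lemma A.6

Here $w\sim xv(h)$. For $\lambda=\beta/h$ with $0\le\beta<\beta_*$, let $\mathsf P_\lambda$ be the law under which the cycles are i.i.d. with density $e^{\lambda\bar X-\kappa D}$. Put $\bar\xi=D-\bar X$.

**Step 1: moments under $\mathsf P_\lambda$.** By (B.1), the density is at most $e^{\eta g(Y)/2}$. Since $\kappa\ge\lambda/2$, it is also at most $e^{\lambda(Y-\xi)/2}$. On $\{W>3Y\}$ we have $\xi>2Y$, so there the density is at most $e^{-\lambda W/6}$. Consequently
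$$\mathsf E_\lambda D\to\mu,\qquad\mathsf E_\lambda\bar X\to\mu,\qquad\mathsf E_\lambda[W\min(W/h,1)]\le Cv(h).$$
In particular, (B.3) holds under $\mathsf P_\lambda$. Uniformly for $\beta$ bounded away from zero, we also get
$$\mathsf E_\lambda W^2\le Cv(1/\lambda)/\lambda=O(hv(h)). \tag{B.4}$$

On $\{|\xi|\le h,\ Y\le h\}$ the density is bounded below and $\bar\xi=\xi$. Fix $\varepsilon\in(0,1]$. By Assumption 2.1 and (2.2), for large $x$,
$$\mathsf E_\lambda[\bar\xi^2;|\bar\xi|\le\varepsilon h]\ge c\{v_2(\varepsilon h)-h^2\mathsf P(Y>h)\}\ge c\,\varepsilon^{1-\delta}hv(h), \tag{B.5}$$
where $c$ does not depend on $\varepsilon$.

**Step 2: the function $\Lambda$ and part (i).** For $\lambda>0$, implicit differentiation gives
$$\kappa'=\frac{\mathsf E_\lambda\bar X}{\mathsf E_\lambda D}\to1,\qquad\kappa''=\frac{\mathsf E_\lambda(\bar\xi+(\kappa'-1)D)^2}{\mathsf E_\lambda D}.$$
By (B.4) and (B.5), $\kappa''\asymp hv(h)$, uniformly for $\beta$ in compact subsets of $(0,\beta_*)$. Define
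$$\Lambda_x(\beta)=\frac xL\big(\kappa(\beta/h)-\beta/h\big).$$
Then $\Lambda_x''=x\kappa''/(wh)$ is bounded above and away from zero on such subsets.

By Lemma A.4(i), $-o(1)\le\Lambda_x(\beta)\le C\beta v(h/\beta)/v(h)$. The right side is bounded, and by (2.2) it is at most $C\beta^{1+\delta}$ for $\beta\le1$. Along a subsequence, $\Lambda_x$ therefore converges to a function $\Lambda$ with the stated properties. By convexity, the derivatives converge on $(0,\beta_*)$, so
$$\kappa'(\beta/h)=1+(\Lambda'(\beta)+o(1))\,w/x. \tag{B.6}$$
For $z\sim x$ and $t=z-(s+o(1))w$,
$$-\lambda z+\kappa t=-L(\beta s-\Lambda(\beta)+o(1)). \tag{B.7}$$
Part (i) follows from Lemma A.4(ii).

**Step 3: part (ii).** Take $\beta\in(\gamma,\beta_*)$, and let $\nu$ be the first $n$ with $\bar S_n>z$. The overshoot is at most $2x$, so $\mathsf E_\lambda\nu=O(x)$. Wald's identities and (B.4) give
$$\mathsf E_\lambda(\bar S_\nu-\kappa'\sigma_\nu)^2+\mathsf E_\lambda(\bar S_\nu-z)^2=O(xhv(h))=o(w^2).$$
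With $\mathsf P_\lambda$-probability tending to one, we thus have
$$\bar S_\nu=z+o(w),\qquad\sigma_\nu=z-(\Lambda'(\beta)+o(1))w.$$
Since $\Lambda'(\beta)>s_*$, we have $\sigma_\nu\le t$ on this event. Changing the measure back and using (B.7),
$$\bar\pi(t,z)\ge\exp\{-L(\beta\Lambda'(\beta)-\Lambda(\beta)+o(1))\}.$$
Now let $\beta\downarrow\gamma$.

**Step 4: fluctuations of $x/L$ cycles.** From here on, $\lambda=\gamma/h$ and $k=\lfloor x/L\rfloor$. Then $\kappa h\to\gamma$, $k\sim h/v(h)$, $h=o(k)$ and $k=o(x)$. By (B.3), the vector
$$V=(V_1,V_2)=h^{-1}(\sigma_k-k\mathsf E_\lambda D,\ \bar S_k-k\mathsf E_\lambda\bar X)$$
is tight under $\mathsf P_\lambda$. It suffices to prove (iii) along subsequences on which $V$ converges in law, say to $V^\infty$.

We claim that $V_1^\infty-V_2^\infty$ has support $\mathbb R$. It is the limit of sums of $k$ i.i.d. copies of $\chi=(\bar\xi-\mathsf E_\lambda\bar\xi)/h$. Hence it is infinitely divisible, with Gaussian variance $a_0$ and Lévy measure $\Pi$, say. By the convergence criteria for triangular arrays [12, Chapter 15], for all but countably many $\varepsilon\in(0,1)$,
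$$a_0+\int_{|y|\le\varepsilon}y^2\,\Pi(dy)=\lim k\operatorname{Var}_\lambda\big(\chi\mathbf 1\{|\chi|\le\varepsilon\}\big)\ge c\,\varepsilon^{1-\delta}.$$
The inequality follows from (B.5) with $\varepsilon/2$, because $\mathsf E_\lambda\bar\xi\to0$ and $\mathsf E_\lambda[\chi;|\chi|\le\varepsilon]=-\mathsf E_\lambda[\chi;|\chi|>\varepsilon]=O(1/k)$.

The left side is therefore not $O(\varepsilon)$. So $a_0>0$ or $\int_{|y|\le1}|y|\,\Pi(dy)=\infty$. An infinitely divisible law with either property has support $\mathbb R$ [17, Theorem 24.10]. This proves the claim.

**Step 5: part (iii).** Put
$$(t_1,z_1)=(t+k\mathsf E_\lambda D,\ z+k\mathsf E_\lambda\bar X).$$
This pair is central, because $k=o(x)$ and $\mathsf E_\lambda\bar\xi=O(w/x)$. The latter follows from (B.6) if $\gamma>0$, and is immediate if $\gamma=0$.

Let $m=\lfloor x/(2\mu)\rfloor$ and
$$f=e^{-\lambda\bar S_m+\kappa\sigma_m}\,\bar\pi(t_1-\sigma_m,z_1-\bar S_m).$$
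This is a symmetric function of the first $m$ cycles. By (A.2), $f\le K:=e^{-\lambda z_1+\kappa t_1}$. Moreover,
$$\mathsf E_\lambda f=\mathsf P(\sigma_n\le t_1,\ \bar S_n>z_1\text{ for some }n\ge m)=\bar\pi(t_1,z_1)+O(e^{-cg(x)})$$
by Lemma A.4(iv). Since $L=o(g(x))$, part (ii) gives $\mathsf E_\lambda f\sim\bar\pi(t_1,z_1)$ and $\log(K/\mathsf E_\lambda f)=o(L)$. Here we used (B.7) if $\gamma>0$, and $K=1$ if $\gamma=0$.

Fix $r\in\mathbb R$ and put $j=k+\lfloor rh/\mu\rfloor$. Then $m/j\asymp L$. By Lemma A.3, $\mathsf E_\lambda[f\mid\mathcal F_j]/\mathsf E_\lambda f\to1$ in $\mathsf P_\lambda$-probability.

With probability tending to one, $\sigma_j+|\bar S_j|=O(k)$. On that event, Lemma A.4(iv) gives
$$\mathsf E_\lambda[f\mid\mathcal F_j]=e^{-\lambda\bar S_j+\kappa\sigma_j}\big\{\bar\pi(t_1-\sigma_j,z_1-\bar S_j)+O(e^{-cg(x)})\big\}.$$
The exponential factor is $e^{o(g(x))}$, so the error is $o(\mathsf E_\lambda f)$.

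Define the deterministic function and the random point
$$\varphi_x(s,u)=\frac{e^{k(\kappa\mathsf E_\lambda D-\lambda\mathsf E_\lambda\bar X)}}{\mathsf E_\lambda f}\,\bar\pi(t-sh,z-uh),\qquad(\hat s,\hat u)=\frac{(\sigma_j-k\mathsf E_\lambda D,\ \bar S_j-k\mathsf E_\lambda\bar X)}h.$$
By (B.3), $(\hat s,\hat u)$ converges in law to $V^\infty+(r,r)$. We have shown that
$$\varphi_x(\hat s,\hat u)-e^{\gamma(\hat u-\hat s)}\to0\quad\text{in probability}.$$

By Step 4, every open disc has positive probability under $V^\infty+(r,r)$ for some $r$. Each disc therefore contains points, depending on $x$, at which $\varphi_x(s,u)-e^{\gamma(u-s)}\to0$. Since $\varphi_x$ is monotone in each variable, $\varphi_x(s,u)\to e^{\gamma(u-s)}$ everywhere. Divide by $\varphi_x(0,0)$, and replace $\bar\pi$ by $\pi$ using Lemma A.4(iii) and part (ii). ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 3.1

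We use Lemmas A.1–A.4 with $h\equiv1$.

*Necessity.* Let $G$ be the tail of $B(T)$ or of $M(T)$. By Lemma A.4(i) and (ii),
$$G(x)\le\overline F(x/2)+\mathsf P(M(x/2)>x)\le\overline F(x/2)+Ce^{-cx}.$$
If $G$ is long-tailed, then $G(x)=e^{-o(x)}$. Hence $Q(x)=o(x)$.

*Sufficiency.* Suppose that $Q(x)=o(x)$, and fix $s\ge0$. By the law of large numbers,
$$G_s(x)\ge\overline F(2x+s)\,\pi(2x,x)=e^{-o(x)}.$$
Let $m=\lfloor x/(2\mu)\rfloor$ and $f=G_{s+\sigma_m}(x-S_m)\le1$. By Lemma A.4(iv), for fixed $j\ge0$,
$$\mathsf E[f\mid\mathcal F_j]=G_{s+\sigma_j}(x-S_j)+O(e^{-cx})\quad\text{on }\{S_j\le x/4\}.$$
Lemma A.3 therefore gives
$$G_{s+\sigma_j}(x-S_j)/G_s(x)\to1\quad\text{in probability}. \tag{C.1}$$

Fix also $u\ge0$. By (1.1), the support of $(D,X)$ contains a point $(d_0,x_0)$ with $x_0>d_0$. Put $s_1=jd_0+1$ and $u_1=jx_0-1-u$. The event $\{\sigma_j\le s_1,\ S_j\ge u_1+u\}$ has positive probability.

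Let $l=\lfloor j(d_0+x_0)/(2\mu)\rfloor$. If $j$ is large, the event $\{\sigma_l\ge s+s_1,\ S_l\le u_1\}$ also has positive probability, by the law of large numbers. Applying (C.1) on these two events and using monotonicity, we obtain
$$G_s(x+u)\ge(1+o(1))\,G_{s+s_1}(x-u_1)\ge(1+o(1))\,G_0(x).$$
The reverse inequality $G_s(x+u)\le G_0(x)$ is trivial.

Thus $G_0$ is long-tailed, and $G_s(x+u)\sim G_0(x)$ for all $s\ge0$ and $u\in\mathbb R$. Long-tailedness also gives $G_0(x-u)\le Ce^{\eta u/2}G_0(x)$. By Lemma A.2, the tails of $B(T)$ and $M(T)$ are equivalent to $G_0$, which does not involve the initial segment. ∎

### C.2 Proof of Theorem 3.2

Choose $\eta$ and $\Gamma$ such that (3.1) holds and $\gamma/\alpha<\Gamma\le\beta_*/4$. We treat two cases together, writing $G(z)=\mathsf EH(T,z)$ in both.

- **Direct case.** Condition (iii) holds, $H(t,z)=\pi(t-s_0,z)$ with $s_0\ge0$ fixed, and $R=\overline F$. We must show that
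$$G_{s_0}(x+uh)/G_0(x)\to e^{-\gamma u}\qquad(u\in\mathbb R). \tag{C.2}$$
- **Converse case.** Condition (i) or (ii) holds, $H(t,z)$ is correspondingly $\mathsf P(B(t)>z)$ or $\mathsf P(M(t)>z)$, and $R=G$. We must show (iii).

By monotonicity, the assumed limits are locally uniform. In both cases, locally uniformly in $s$,
$$R(x+sw)=R(x)\,e^{-L(\gamma s+o(1))}. \tag{C.3}$$
In the converse case this follows by taking $O(L)$ steps of length $h$.

**Step 1: small values of $T$.** Let $\ell=w$ in the direct case and $\ell=h$ in the converse case. We claim that, for large $x$,
$$R(x-y)\le R(x)\,e^{\Gamma(y+\ell(x))/h}\qquad(y\ge0). \tag{C.4}$$
Start at $x$ and take steps $x_{i+1}=x_i-\ell(x_i)$. Above a fixed level, each step increases $\log R$ by at most $(\gamma+\varepsilon)\int_{x_{i+1}}^{x_i}ds/h(s)$. Definition 2.1 gives $\int_t^xds/h(s)\le(x-t)/(\alpha h(x))$. If $x-y$ lies below the fixed level, the remaining constant factor is $e^{o(y/h)}$. This proves (C.4).

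In the converse case, (A.1) and Lemma A.5 give $H(t,z)\ge1/2$ for large $z$ and $t\ge z+Cw(z)$. Hence $\overline F(x-y)\le CG(x-y-Cw)$. So in both cases
$$\overline F(x-y)\le R(x)\,e^{\Gamma y/h+CL}\qquad(y\ge0). \tag{C.5}$$

Fix $A>0$ and let $|z-x|\le Aw/2$. Cut $\{T\le x-Aw\}$ into intervals of length $w$, and apply Lemma A.4 with $\lambda=\beta_*/h$. For large $x$,
$$\begin{aligned}\mathsf E[H(T,z);T\le x-Aw]&\le R(x)\sum_{j\ge0}e^{L\{C+\Gamma(A+j)-\beta_*(A/2+j)\}}\\&\le R(x)\,e^{L(C-\beta_*A/4)},\end{aligned} \tag{C.6}$$
where $C$ does not depend on $A$.

It suffices to show that every sequence $x\to\infty$ has a subsequence on which the desired conclusion holds. We may therefore assume that $L$ converges in $[1,\infty]$.

**Step 2: $L$ has a finite limit.** Put $f_x(s)=\overline F(x+sh)/R(x)$. By (C.5), these nonincreasing functions are locally bounded, uniformly in $x$. Pass to a subsequence on which Lemma A.5 holds and $f_x\to f$ at the continuity points of $f$.

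Recall that $\pi(t,z)=\mathsf P(\sigma_{\nu(z)}\le t)$. Since $h\to\infty$, the constant shifts in (A.1) do not affect limits on the scale $h$. Hence
$$\frac{\mathsf E[H(T,x+uh);T>x-Ah]}{R(x)}\to\mathsf Ef(\max(u+Z,-A)),$$
provided that $f$ is continuous at $-A$ and a.s. at $u+Z$. Letting $A\to\infty$ and using (C.6), we obtain
$$G(x+uh)/R(x)\to\mathsf Ef(u+Z). \tag{C.7}$$
This holds for all but countably many $u$, and for every $u$ if $f$ is continuous. Lemma A.4 gives $\mathsf P(Z<-s)\le Ce^{-\beta_*s}$, so $\mathsf Ee^{-\gamma Z}<\infty$.

In the direct case, $f(s)=e^{-\gamma s}$. The limit in (C.7) is $e^{-\gamma u}\mathsf Ee^{-\gamma Z}$ for every $s_0$, which proves (C.2). If $\gamma=0$, it also shows that $G_0(x)\sim\overline F(x)$.

In the converse case, $\mathsf Ef(u+Z)=e^{-\gamma u}$ for almost all $u$. By monotonicity, $f(u+y)\,\mathsf P(Z\le y)\le e^{-\gamma u}$. Thus $f_0(s)=e^{\gamma s}f(s)$ is bounded, and
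$$\mathsf E[e^{-\gamma Z}f_0(u+Z)]=1\quad\text{for almost all }u.$$
An exponential tilt of an infinitely divisible law is infinitely divisible, so its characteristic function has no zeros. The same is true after convolution with a Gaussian density.

Wiener's theorem [16, Chapter 9] says that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. It follows that $f_0=1/\mathsf Ee^{-\gamma Z}$ almost everywhere, and then everywhere by monotonicity of $f$. Hence $\overline F(x+sh)/\overline F(x)\to e^{-\gamma s}$ locally uniformly. This is (iii) along the subsequence.

**Step 3: $L\to\infty$.** Take the subsequence of Lemma A.6. Below, $z=x+rw+O(h)$, where $r$ is fixed but arbitrary. By (A.1), Lemma A.6(ii) and monotonicity of $\pi$,
$$G(z)\ge\overline F(z-s_*w)\,e^{-L(\Lambda^*(s_*)+o(1))}. \tag{C.8}$$
In both cases it follows that $R(x)\le G(z)e^{O(L)}$ and, for fixed $s$,
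$$\overline F(z-sw)\le G(z)\,e^{L(\gamma s-\Lambda(\gamma)+o(1))}. \tag{C.9}$$
In the direct case, combine (C.8) with (C.3). In the converse case, apply (C.8) at $z+(s_*-s)w$ and then use (C.3).

We claim that, for every small $\varepsilon>0$,
$$G(z)\sim\mathsf E\big[H(T,z);\ |(z-T)^+/w-s_*|\le\varepsilon\big]. \tag{C.10}$$
By (C.6), the values $T\le x-Aw$ are negligible when $A$ is large. If $\gamma>0$, the values $T>z+w$ are negligible by (C.9) with $s=-1$.

For the remaining excluded values, $s=(z-T)/w$ lies in a compact set on which
$$\Lambda^*(s)-\gamma s+\Lambda(\gamma)\ge c>0.$$
Indeed, the derivative of $\beta s-\Lambda(\beta)$ at $\beta=\gamma$ is $s-s_*$. This is nonzero on the set, and positive if $\gamma=0$.

Cover the set by finitely many short intervals $[s',s'']$. By Lemma A.6(i) and (C.9), the values with $s\in[s',s'')$ contribute at most
$$G(z)\exp\{-L(\Lambda^*(s')-\gamma s''+\Lambda(\gamma)+o(1))\}=o(G(z)).$$
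This proves (C.10).

In the direct case, let $\varepsilon$ tend to zero slowly. Then $G_0(x)$ and $G_{s_0}(x+uh)$ are both carried by a common set of times $t$ for which $(t,x)$ is central. Lemma A.6(iii) holds for every choice of such times, and hence uniformly on this set. By monotonicity it also allows the shift $s_0=o(h)$. This proves (C.2).

In the converse case, (C.10) and Lemma A.6(i) give
$$G(z)\le\overline F(z-(s_*+2\varepsilon)w)\,e^{-L(\Lambda^*(s_*-\varepsilon)+o(1))}.$$
For $\gamma=0$ this uses only $H\le1$. Take $z=x+(s+s_*+2\varepsilon)w$, use (C.3), and let $\varepsilon\downarrow0$. Together with (C.9), this yields
$$\overline F(x+sw)=G(x)\,e^{-L(\gamma s+\Lambda(\gamma)+o(1))}\qquad(s\in\mathbb R).$$
Dividing by the case $s=0$ proves (iii).

**Step 4: conclusion.** We have shown that (i) and (ii) each imply (iii), and that (iii) implies (C.2).

Assume (C.2). By monotonicity, $G_s(x+u)\sim G_0(x)$ for fixed $s\ge0$ and $u\in\mathbb R$. The proof of (C.4), with $R=G_0$ and $\ell=h$, gives
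$$G_0(x-u)\le Ce^{\Gamma\min(u,x)/h}G_0(x)\le Ce^{\eta g(u)/2}G_0(x).$$
By Lemma A.2, the tails of $B(T)$ and $M(T)$ are equivalent to $G_0$. This proves (i) and (ii). If $\gamma=0$ and $w=O(h)$, only Step 2 occurs, and it gives $G_0\sim\overline F$. ∎

### C.3 Proof of Theorem 3.3

We first reduce to $D\ge1$ by merging consecutive cycles until their total length is at least one. The number $N$ of merged cycles has an exponentially decaying tail. For small $\varepsilon$, the Cauchy–Schwarz inequality gives
$$\mathsf Ee^{\varepsilon(Y_1+\dots+Y_N)}\le\sum_n(\mathsf Ee^{2\varepsilon Y})^{n/2}\,\mathsf P(N=n)^{1/2}<\infty.$$
The drift is unchanged by Wald's identity. Nondegeneracy is preserved, since with positive probability all the merged cycles have $\xi>0$.

Let $B_1(t)=S_n$ for $\sigma_n\le t<\sigma_{n+1}$. Let $B_2$ be the running maximum of an independent copy of $B_1$, so that $\mathsf P(B_2(t)>x)=\pi(t,x)$. With $\overline F_D$ the tail of $D$,
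$$\begin{aligned}\mathsf P(B_1(t_1)+B_2(t_2)>x)&=\sum_n\mathsf E\big[\overline F_D(t_1-\sigma_n)\,\pi(t_2,x-S_n);\ \sigma_n\le t_1\big]\\&\le(1+\mu)\,\pi(t_1+t_2,x).\end{aligned} \tag{C.11}$$
For the inequality, view $\pi(t_2,x-S_n)$ as the conditional probability of an event for the same walk after step $n$. When $\sigma_n\le t_1$, that event implies $\sigma_{\nu(x)}\le t_1+t_2$. Since $D\ge1$, the weights $\overline F_D(t_1-\sigma_n)$ sum to at most $1+\mu$.

Let $Z_i=B_i(T_i)$, where $T_1,T_2$ are independent copies of $T$. By Appendix C.1, the tails of $Z_1$, $Z_2$, $B(T)$ and $M(T)$ are all equivalent to the long-tailed function $G_0$.

Fix $\varepsilon>0$. By (2.1), there are $n$ and $t_0$ such that
$$\mathsf P(T_1+T_2\ge t,\ \min(T_1,T_2)>n)\le\varepsilon\,\mathsf P(T\ge t)\qquad(t>t_0).$$
Integrate over the law of $\sigma_{\nu(x)}$ and use (C.11). This gives
$$\mathsf P(Z_1+Z_2>x,\ \min(T_1,T_2)>n)\le(1+\mu)\{\varepsilon G_0(x)+\pi(t_0,x)\},$$
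where $\pi(t_0,x)\le Ce^{-cx}=o(G_0(x))$.

If $T_i\le n$, then $Z_i$ is at most a sum $U$ of $n$ copies of $Y$, independent of the other $Z$. Since $G_0$ is long-tailed and $U$ has an exponential moment,
$$\mathsf E[G_0(x-U);U>a]/G_0(x)\to\mathsf P(U>a).$$
As $\varepsilon$ was arbitrary,
$$\lim_{a\to\infty}\limsup_{x\to\infty}\frac{\mathsf P(Z_1+Z_2>x,\ \min(Z_1,Z_2)>a)}{G_0(x)}=0.$$

For large $a$, we have $\mathsf P(B(T)>y)\le2\mathsf P(Z_i>y)$ for all $y\ge a$. Replacing $Z_1$ and $Z_2$ in turn by independent copies $Z',Z''$ of $B(T)^+$ therefore multiplies the numerator by at most four. Finally,
$$\mathsf P(Z'+Z''>x,\ \min(Z',Z'')\le a)\le2\,\mathsf P(B(T)>x-a)\sim2G_0(x).$$
Hence $\limsup\mathsf P(Z'+Z''>x)/\mathsf P(Z'>x)\le2$, so $B(T)\in\mathcal S$. Since $\mathcal S$ is closed under tail equivalence, $M(T)\in\mathcal S$ as well. ∎
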